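# What the egonet plot can detect: sharp thresholds for anomalous cliques

Claude

*Autonomous unpublished manuscript*

**Abstract:** The egonet method looks for an anomalous clique using two numbers per node: its degree and the number of edges among its neighbors. We ask whether any other use of these $2n$ numbers could do better. For an Erdős–Rényi network with edge probability $p=n^{-\gamma}$, $0<\gamma<2/3$, we find the smallest detectable clique and the smallest identifiable clique, including the leading constants. The Bonferroni egonet rule attains the identification threshold for every such $\gamma$. It attains the detection threshold if and only if $\gamma\ge1/3$, and a pooled test attains it in denser networks. The lower bounds hold in total variation, for arbitrary functions of the exact counts. They rest on a new approximate translation invariance of the joint law of all degrees and egonet degrees.

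**Keywords:** Egonet, Clique Detection, Detection Boundary, Triangle Counts, Total Variation, Sparse Mixtures.

## 1 Introduction

Large networks are often screened for anomalies through a few summaries per node. Two common summaries are the degree $d_i$ and the egonet degree $e_i$, which counts the edges among the neighbors of node $i$. We call the list $(d_i,e_i)_{i\le n}$ the *egonet plot*. Akoglu et al. (2010) looked for outliers in this plot. Sengupta (2018) attached a binomial p-value to each point and used a Bonferroni threshold for two tasks:

1. deciding whether the network contains an anomalous clique;
2. identifying its members.

That method first reduces the network to the plot, and then examines the points one at a time. The first step loses information, since exhaustive search of a network with $p=n^{-\gamma}$ detects cliques of constant size. In this paper we ask whether the second step loses anything.

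A heuristic suggests an answer. Given $d_i$, the egonet degree has variance about $n^2p^3/2$, and membership of an $m$-clique raises it by about $m^2/2$. If the points were independent, we would have a sparse normal mixture with critical size near $m=n^{1/2}p^{3/4}$. However, the points are exact integer counts over overlapping sets of edges. They obey arithmetic constraints, and the clique also changes the counts of nodes outside it. A lower bound has to exclude every test that exploits this dependence. The likelihood ratio of the whole network cannot provide one, because the two network laws are asymptotically singular.

We briefly review related work. The original guarantee of Sengupta (2018) requires $m\gg np^{3/2}$, which is the square of the critical size up to logarithms. A later version by Bhadra and Sengupta treats inhomogeneous networks. Van der Poel et al. (2026) obtain the scale $n^{1/2}p^{3/4}$ heuristically for local signed triangle counts in a related model. For independent normal data, the detection boundary is due to Ingster (1997) and Donoho and Jin (2004), and the identification boundary appears in Genovese et al. (2012). Mukherjee et al. (2018) establish such a detection boundary in the $\beta$-model, where the degrees are sufficient statistics.

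Our lower bounds concern the joint law of exact counts. Models for the degree sequence alone go back to McKay and Wormald (1997). Local limit theorems are available for the total triangle count (Gilmer and Kopparty, 2016; Araújo and Mattos, 2023) and for finitely many total subgraph counts (Sah et al., 2024). The closest testing lower bound is that of Hsieh et al. (2026), which covers arbitrary functions of one signed subgraph count of a noisy Gaussian matrix. We treat $2n$ counts of a sparse binary network jointly, with no added noise.

Our main contribution is the following set of thresholds. Write $m^4\sim4r\,n^2p^3\log n$ and $\zeta=\frac12-\frac{3\gamma}4$. The table gives the critical values of $r$.

| Task | Best use of the plot | Egonet rule |
|---|---|---|
| Detection, $0<\gamma<1/3$ | $1/2-\zeta$ | $(1-\sqrt\zeta)^2$ |
| Detection, $1/3\le\gamma<2/3$ | $(1-\sqrt\zeta)^2$ | $(1-\sqrt\zeta)^2$ |
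| Exact identification | $(1+\sqrt\zeta)^2$ | $(1+\sqrt\zeta)^2$ |

Section 2 defines the decision rules, Section 3 states the theory, and Section 4 is a short discussion. All proofs are in the supplementary material.

## 2 The egonet plot and two decision rules

Let $A$ be the adjacency matrix of a simple network on $n$ nodes, and put
$$d_i=\sum_jA_{ij},\qquad e_i=\sum_{j<k}A_{ij}A_{ik}A_{jk},\qquad X=X(A)=(d,e).$$
Under $P_0$ the edges are independent with probability $p$. Under $P_{\mathcal C}$ all pairs inside the $m$-set $\mathcal C$ are also joined. Let $P_1$ be the average of $P_{\mathcal C}$ over all $m$-sets. Write
$$\sigma^2=n^2p^3/2,\qquad y_i=e_i-p\binom{d_i}2 .$$

**The egonet rule** (Sengupta, 2018). Fix $\alpha\in(0,1)$, and let $\hat p$ be the observed edge density. Flag the nodes in
$$\hat{\mathcal C}=\Big\{i:\ P\big[\mathrm{Binomial}\big(\tbinom{d_i}2,\hat p\big)\ge e_i\big]<\alpha/n\Big\},$$
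and reject $P_0$ if some node is flagged.

**The pooled rule.** Given constants $u,\beta>0$, put
$$\tilde y_i=y_i-p^2\Big(\tfrac12\sum_jd_j-d_i-p\tbinom{n-1}2\Big),\qquad F_i=1\{d_i\le2np\}\,e^{\sqrt{2u\log n}\;\tilde y_i/\sigma}.$$
Reject $P_0$ if $\sum_iF_i-nE_0F_1>n^\beta$. The correction in $\tilde y_i$ removes the fluctuation that all egonets inherit from the total number of edges.

**Remark 2.1.** Both rules depend on the network only through $X$. The pooled rule uses $p$. Our lower bounds allow knowledge of both $p$ and $m$, and unlimited computation.

## 3 Theory under the Erdős–Rényi model

**Assumption 3.1.** For fixed $\gamma\in(0,2/3)$ and $r>0$, we have $p=n^{-\gamma}$ and $m^4\sim4r\,n^2p^3\log n$.

**Remark 3.1.** This assumption is in force throughout. It gives $m=n^{\zeta+o(1)}$ with $\zeta=\frac12-\frac{3\gamma}4$, and $m^2/2\sim\sigma\sqrt{2r\log n}$. The condition $\gamma<2/3$ says that the expected egonet degree diverges.

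### 3.1 Behavior of individual egonets

Let $t_n\sim\sqrt{2\log n}$ be the upper $\alpha/n$ quantile of the standard normal law.

**Lemma 3.1.**

1. For some $c>0$, with probability tending to one under $P_0$ or $P_{\mathcal C}$, every node with $y_i/\sigma>t_n+n^{-c}$ is flagged, and no node with $y_i/\sigma<t_n-n^{-c}$ is flagged.
2. Under either law, some non-anomalous node is flagged with probability at most $\alpha+o(1)$.
3. Fix $u>0$. Under $P_{\mathcal C}$, the number of $i\in\mathcal C$ with $y_i>(\sqrt r+\sqrt u)\sigma\sqrt{2\log n}$ is $n^{\zeta-u+o_P(1)}$ if $u<\zeta$. If $u>\zeta$, it is zero with probability tending to one. The same holds for the number with $y_i<(\sqrt r-\sqrt u)\sigma\sqrt{2\log n}$.

### 3.2 Smoothness of the whole plot

Let $1_j$ be the $j$th unit vector and $\mathbf 1$ the all-ones vector. Put $|v|_*^2=\|v\|^2+(\mathbf 1\cdot v)^2$. Let $\langle x\rangle$ be the distance from $x$ to the nearest integer.

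Call a quadruple of nodes $q=(j,k,j',k')$ *open* if its nodes are distinct and pairwise nonadjacent. Define
$$\Delta_q(A)=\tau_{jk'}+\tau_{j'k}-\tau_{jk}-\tau_{j'k'},\qquad \tau_{jk}=\sum_{l\notin q}A_{jl}A_{kl}(1_j+1_k+1_l).$$
For open $q$, adding the edges $jk',j'k$ in place of $jk,j'k'$ preserves $d$ and changes $e$ by $\Delta_q$.

**Lemma 3.2.** Fix $\eta,c>0$, and let $|W_0|\ge\eta n$. Let $\tilde A$ have independent edges, with a common probability in $[p/2,p]$ inside $W_0$ and probability $p$ elsewhere. For $q$ uniform on $W_0^4$, set
$$\psi(\theta)=E_q\big[1\{q\text{ open in }\tilde A\}\sin^2(\pi\theta\cdot\Delta_q(\tilde A))\big],\qquad Q(\theta)=\min_{\omega\in\{0,\frac13,\frac23\}}\sum_l\langle\theta_l-\omega\rangle^2 .$$
With probability tending to one, $\psi(\theta)\ge n^{-c}\min\{1,p^2Q(\theta)\}$ for all $\theta\in\mathbb R^n$.

For a law $P$ of $(d,e)$ and $v\in\mathbb Z^n$, let $\mathsf h(P,v)=\|\sqrt P-\sqrt{P^v}\|_2$, where $P^v$ is the law of $(d,e+v)$. Let $P^{[W]}$ be the null law of $X$ given all pairs not inside $W$. Edges inside $W^c$ only translate this law. Hence $\mathsf h(P^{[W]},v)$ depends only on $v$ and the edges between $W$ and $W^c$.

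**Lemma 3.3.** Fix $\eta,c>0$. Then $E_0\,\mathsf h(P^{[W]},v)^2\to0$, uniformly over $\eta n\le|W|\le n/2$ and over all $v\in\mathbb Z^n$ that vanish on $W$ and satisfy $3\mid\mathbf 1\cdot v$ and $|v|_*^2\le n^{-c}\sigma^2$.

**Remark 3.2.** The scale $\sigma$ cannot be increased, since it is the conditional standard deviation of one egonet degree. The proof uses the fact that $X$ has only $O(n\log n)$ bits of entropy. Deducing approximate invariance from small entropy increments is an idea from random walks (Erschler and Karlsson, 2010; Benjamini et al., 2015). Here the increments depend on the network, and we remove that dependence by induction on the scale.

**Lemma 3.4.** Fix $\eta,c>0$, and partition the nodes into $U,W',W''$ with $\eta n\le|W'|,|W''|\le n/2$. Let $H_1,H_2$ be networks on $U$ with equal degree vectors that differ in $N$ pairs. Suppose
$$Nnp^2+|e(H_1)-e(H_2)|_*^2\le n^{-c}\sigma^2 .$$
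Complete each network by joining all pairs not inside $U$ independently with probability $p$. Then the two laws of $X$ are at total variation distance $o(1)$, uniformly in $H_1,H_2$.

### 3.3 Sharp thresholds

The next lemma replaces the clique by $m$ nodes that choose their neighbors independently, with a small bias.

**Lemma 3.5.** Fix $\eta\in(0,1/8)$ and put $r'=r/(1-4\eta)^2$. Let $R,V$ be disjoint node sets with $|R|\sim\eta n$ and $|V|\sim(1-4\eta)n$, and let $A_V$ be the subnetwork on $V$. There is a positive function $\Lambda$ such that the variables $\Lambda_i=\Lambda(A_V,(A_{ij})_{j\in V})$, $i\in R$, have the following properties.

1. $E_0[\Lambda_i\mid A_V]=1$. On an event for $A_V$ of probability tending to one, $E_0[\Lambda_i^t\mid A_V]=n^{r't(t-1)+o(1)}$ for each fixed real $t$.
2. Uniformly over $m$-sets $\mathcal C\subset R$, the laws of $X$ under $P_{\mathcal C}$ and under $\prod_{i\in\mathcal C}\Lambda_i\,dP_0$ are at total variation distance $o(1)$.

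Let $\rho_{\rm ego}=(1-\sqrt\zeta)^2$. Let $\rho^*=\frac12-\zeta$ if $\gamma<\frac13$, and $\rho^*=\rho_{\rm ego}$ otherwise.

**Theorem 3.1 (Detection).**

1. If $r<\rho^*$, the total variation distance between the laws of $X$ under $P_0$ and $P_1$ tends to zero.
2. The egonet rule has size at most $\alpha+o(1)$. Its power tends to one if $r>\rho_{\rm ego}$, and is at most $\alpha+o(1)$ if $r<\rho_{\rm ego}$.
3. If $\gamma<1/3$ and $r>\rho^*$, choose $u\in(\frac12-\zeta,\min\{r,\zeta\})$ and $\beta\in(\frac12+2u,\zeta+3u)$. Then both error probabilities of the pooled rule tend to zero.

**Theorem 3.2 (Identification).** If $r>(1+\sqrt\zeta)^2$, then $P_{\mathcal C}[\hat{\mathcal C}=\mathcal C]\ge1-\alpha-o(1)$. If $r<(1+\sqrt\zeta)^2$ and $\mathcal C$ is uniformly random, every estimator based on $X$ equals $\mathcal C$ with probability $o(1)$.

**Remark 3.3.** For $\gamma<1/3$ we have $\rho_{\rm ego}-\rho^*=2(\sqrt\zeta-\frac12)^2>0$. Thus the egonet rule attains the detection threshold exactly when $p\le n^{-1/3}$.

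## 4 Discussion

For both tasks, the egonet plot has the same thresholds as $n$ independent normal observations. When $1/3\le\gamma<2/3$, improving either threshold of the egonet rule therefore requires measuring something else about the network. In denser networks, pooling the same measurements detects smaller cliques.

The results are asymptotic. They do not cover the critical windows, constant $p$, the range $\gamma\ge2/3$, or inhomogeneous null models. Lemmas 3.3 and 3.4 make no reference to cliques and may be useful for other anomalies.

## Supplementary material

We write $\tilde O$ for bounds up to powers of $\log n$, and $\tilde O_P$ for such bounds in probability. "W.o.p." means with probability $1-n^{-\omega(1)}$. Exceptional events of this size can be ignored in moments of polynomially bounded variables. Put $\kappa=1+np^2$, and let $\bar A_{jk}=A_{jk}-p$ off the diagonal and $\bar A_{jj}=0$. Symbols introduced within a proof are local to it. For some $c>0$,
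$$\sqrt\kappa\le n^{-c}m,\qquad m\le n^{-c}\sqrt{np},\qquad \sigma\asymp m^2/\sqrt{\log n}.\tag{1}$$

We use the inequalities of Chernoff, Bernstein, Hoeffding and Efron–Stein, Talagrand's inequality for convex Lipschitz functions, and the following facts.

* **(F1)** A symmetric or triangular matrix of order at most $n$, with independent centered entries bounded by 1 and of variance at most $p$, has norm $O(\sqrt{np})$ w.o.p. (Bandeira and van Handel, 2016).
* **(F2)** Let $Y_q$ be finitely many functions of independent variables, with each variable used by at most a fraction $\rho$ of the functions. Then $\log E\exp(\rho^{-1}\mathrm{avg}_qY_q)\le\rho^{-1}\mathrm{avg}_q\log Ee^{Y_q}$ (Finner, 1992).
* **(F3)** If the variables $Z_f$ are independent and each $f$ lies in at most $k$ of the sets $S_b$, then $\sum_bI(Z_{S_b};X)\le kH(X)$. Here $I$ is mutual information and $H$ is entropy. This is a form of Shearer's inequality.
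* **(F4)** For a binomial variable of variance at least $n^c$, the standardized tails at $t=O(\sqrt{\log n})$ are $1+o(1)$ times the normal tails (Cramér's theorem). Changing $t$ by $O(n^{-c})$ does not affect this.

### Proof of Lemma 3.1

*Proof of 1.* Under both laws, w.o.p. $d_i=np+\tilde O(\sqrt{np})$ for all $i$, and $\hat p=p+\tilde O(\sqrt p/n)$. The reference binomial therefore has mean $p\binom{d_i}2+\tilde O(p\sigma)$ and variance $\sigma^2(1+O(n^{-c}))$. Cramér's theorem has a polynomially small relative error in this range, which gives the claim.

*Proof of 2.* Under $P_0$, $e_i$ is binomial given $d_i$. Apply part 1, (F4) and a union bound. Planting the clique leaves $d_i$ unchanged for $i\notin\mathcal C$. W.o.p. it raises $y_i$ by $\tilde O(1+m^2p^2)\le n^{-c}\sigma$, so the same bound applies.

*Proof of 3.* For $i\in\mathcal C$,
$$y_i=(1-p)\tbinom{m-1}2+\sum_{i'\in\mathcal C\setminus i,\ l\notin\mathcal C}A_{il}\bar A_{i'l}+Z_i,\qquad Z_i=\sum_{j<k;\ j,k\notin\mathcal C}A_{ij}A_{ik}\bar A_{jk}.$$
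The middle term is $\tilde O(1+\sqrt{mnp^2})\le n^{-c}\sigma$ w.o.p.

Condition on the rows of two clique nodes $i,i'$. W.o.p. the sums $Z_i,Z_{i'}$ share $\tilde O(\kappa^2)$ terms, which contribute $\tilde O(1+\kappa\sqrt p)\le n^{-c}\sigma$. The remaining parts are independent centered binomials. By (F4), the events $\{Z_i>\sigma\sqrt{2u\log n}\}$ have probability $n^{-u+o(1)}$, and each pairwise intersection has $1+o(1)$ times the product probability. Chebyshev's inequality handles $u<\zeta$, and a union bound handles $u>\zeta$. The lower tail is identical. □

### Proof of Lemma 3.2

Write $A$ for $\tilde A$, and let $s_0=p^{-1}\log^2n$. Constants may depend on $\eta$ and $c$. W.o.p. the following hold:

* every degree is at most $2np$;
* every node has between $p|W_0|/3$ and $2p|W_0|$ neighbors in $W_0$;
* any two nodes have $\tilde O(\kappa)$ common neighbors;
* $\|A-EA\|=O(\sqrt{np})$.

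**Step 1: large $Q$.** We show that, with probability tending to one,
$$\psi(\theta)\gtrsim\min\{1,p^2Q(\theta)\}\quad\text{whenever }Q(\theta)\ge s_0.\tag{2}$$

Fix $\theta$ with $Q=Q(\theta)\ge s_0/2$. Let $f(x)=\sum_l\langle x+\theta_l\rangle^2$ attain its minimum $f_0$ at $x_0$. We claim that $f(\theta_j+\theta_k)\gtrsim Q$ for a constant fraction of pairs in $W_0^2$.

This is clear unless $f_0/Q$ is below a small constant. In that case, the inequality $\sqrt Q\le\sqrt{f_0}+\sqrt n\langle3x_0\rangle/3$ gives $\langle3x_0\rangle\ge2\sqrt{Q/n}$. At least half the nodes $j\in W_0$ have $\langle\theta_j+x_0\rangle\le\frac14\sqrt{Q/n}$. For two such nodes,
$$\sqrt{f(\theta_j+\theta_k)}\ge\sqrt n\,\langle\theta_j+\theta_k-x_0\rangle-\sqrt{f_0}\ge\sqrt Q,$$
which proves the claim.

Averaging over random tripartitions now gives disjoint sets $J,K\subset W_0$ and $L$, and $\Omega(n^2)$ pairs $(j,k)\in J\times K$ with $\sum_{l\in L}\langle\theta_j+\theta_k+\theta_l\rangle^2\gtrsim Q$. Extend these pairs to $\Omega(n^4)$ quadruples using all $j'\in J\setminus j$ and $k'\in K\setminus k$.

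First expose all pairs outside $J\times L$. Call one of these quadruples *good* if
$$\sum_{l\in L}A_{kl}(1-A_{k'l})\langle\theta_j+\theta_k+\theta_l\rangle^2\ge c_1pQ,$$
where $c_1$ is small. By Chernoff's bound, a given quadruple fails with probability $e^{-\Omega(\log^2n)}$. Each edge is used by a fraction $O(1/n)$ of these conditions. Apply (F2) to the failure indicators times a small multiple of $\log^2n$. Except with probability $e^{-\Omega(n\log^2n)}$, at least half the quadruples are good.

Next expose $J\times L$, on the event that every $l\in L$ has at most $2np$ neighbors in $K$. The form $\theta\cdot\Delta_q$ is affine in these variables, and each variable is used by a fraction $O(p/n)$ of the good quadruples. When $A_{kl}(1-A_{k'l})=1$, the coefficient of $A_{jl}$ is $-(\theta_j+\theta_k+\theta_l)$. So for good $q$,
$$|Ee^{2\pi i\theta\cdot\Delta_q}|\le e^{-\Omega(p^2Q)},\qquad E\sin^2(\pi\theta\cdot\Delta_q)\ge\nu,$$
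where $\nu\asymp\min\{1,p^2Q\}\gtrsim p\log^2n$. Apply (F2) with $Y_q=-\sin^2(\pi\theta\cdot\Delta_q)$. The average of the squared sines is at least $\nu/4$, except with probability $e^{-\Omega(\nu n/p)}\le e^{-\Omega(n\log^2n)}$.

Discarding the quadruples that are not open costs $O(p)=o(\nu)$. A union bound over a grid of mesh $n^{-10}$ in $[0,1]^n$ proves (2), since rounding to the grid changes $\psi$ and $Q$ by $O(n^{-9})$.

**Step 2: an upper bound.** The norm bound gives
$$E_{k,k'}\Big(\sum_lx_l(A_{kl}-A_{k'l})\Big)^2\lesssim p\|x\|^2\quad\text{for all }x.$$
For a real vector $\vartheta$, apply this with $x_l=\vartheta_l(A_{jl}-A_{j'l})$, with $x_l=\vartheta_jA_{jl}-\vartheta_{j'}A_{j'l}$, and with the roles of $(j,j')$ and $(k,k')$ exchanged. These cover all terms of $\vartheta\cdot\Delta_q$, so
$$E_q\big[1\{q\text{ open}\}(\vartheta\cdot\Delta_q)^2\big]\lesssim p^2\|\vartheta\|^2.\tag{3}$$

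**Step 3: $0<Q(\theta)<s_0$.** Since $3\mid\mathbf 1\cdot\Delta_q$, we may assume $|\theta_l|\le1/2$ and $\|\theta\|^2=Q(\theta)$. We may also assume $c<1$.

Let $L_i=\{l:2^{-i-1}<|\theta_l|\le2^{-i}\}$. Choose $i$ to maximize $|L_i|2^{-(2-c/2)i}$, and put $a=2^{-i}$ and $s=|L_i|$. Then
$$|L_{i'}|\le s\,2^{(2-c/2)(i'-i)}\quad\text{for all }i'.\tag{4}$$
A nonempty level has $2^{i-i'}\le n$, so summing (4) gives $Q(\theta)\lesssim n^{c/2}sa^2$. It remains to show $\psi(\theta)\gtrsim p^2sa^2$.

Suppose first that $s\ge16s_0$. Let $t$ be the least power of two with $\sum_l\langle t\theta_l\rangle^2\ge s_0$. Then $t\le1/(2a)$. The sum is below $4s_0=o(n)$, so it equals $Q(t\theta)$. Using $|\sin tx|\le t|\sin x|$ and (2),
$$\psi(\theta)\ge t^{-2}\psi(t\theta)\gtrsim t^{-2}p^2Q(t\theta)\ge p^2sa^2/4.$$

Suppose now that $s<16s_0$. Let $D=\bigcup_{i'\le i+i_0}L_{i'}$, where $i_0$ is a large constant. By (4), $|D|=O(s)$, and the restriction $\vartheta$ of $\theta$ to $D^c$ has $\|\vartheta\|^2\le\epsilon_0sa^2$, with $\epsilon_0$ as small as we wish.

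For $l\in L_i$, let $\mathcal B_l$ be the following event for $q$:

* $q$ is open and avoids $D$;
* $l$ is adjacent to $j,k$ and not to $j',k'$;
* no other node of $D$ has neighbors in both $\{j,j'\}$ and $\{k,k'\}$.

The probability that $j$ and $k$ are adjacent to $l$ is at least $p^2/9$. Given this, the last condition fails with probability
$$|D|\,\tilde O\big((\kappa/np)^2\big)=\tilde O\big(p+1/(n^2p^3)\big)=o(1).$$
Openness and the conditions on $j',k'$ also fail with conditional probability $o(1)$. The norm bound shows that there are $O(ps^2+s\sqrt{np})=o(snp)$ edges between $L_i$ and $D$. Hence the cases $j\in D$ or $k\in D$ cost $o(sp^2)$ in total over $l$.

The events $\mathcal B_l$ are disjoint, so their union has probability at least $sp^2/10$. On $\mathcal B_l$ we have $\theta\cdot\Delta_q=-\theta_l+\vartheta\cdot\Delta_q$. By (3), the probability that $q$ is open and $|\vartheta\cdot\Delta_q|>a/4$ is at most $sp^2/20$ for small $\epsilon_0$. Thus $q$ is open and $\langle\theta\cdot\Delta_q\rangle\ge a/4$ with probability at least $sp^2/20$. □

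### Proof of Lemma 3.3

Let $\mathsf S(T)$ be the assertion of the lemma, for every fixed $\eta$, with the bound $|v|_*^2\le T$. Fix a small $c>0$. We prove the following implication for integers $N$ and $0<\epsilon\le1/2$:
$$\text{if }\ n^c\le N\le n^{-c}\epsilon np\ \text{ and }\ \epsilon Nnp^2=o(T),\ \text{ then }\ \mathsf S(T)\Rightarrow\mathsf S(n^{-c}Nnp^2).\tag{5}$$

This suffices. The assertion $\mathsf S(1/2)$ is trivial. Taking $N=\lceil n^c\rceil$ and $\epsilon=n^cN/(np)$, with $3c<\gamma$, gives $\mathsf S(np^2)$. Taking $N=\lceil n^{(j+2)c}\rceil$ and $\epsilon=n^{-3c}$ then passes from $\mathsf S(n^{jc}np^2)$ to $\mathsf S(n^{(j+1)c}np^2)$, provided $n^{(j+7)c}\le np$. A bounded number of steps gives $\mathsf S(n^{-7c}\sigma^2)$, and $c$ is arbitrary.

**Step 1: a switching that preserves the law.** Split $W$ into halves $W_0,W_1$. Generate a null network $A^-$ as the union of $\tilde A$ from Lemma 3.2 and two lists $\Gamma_1,\Gamma_2$ of uniform elements of $W_0^2$, ignoring loops and repetitions. The lists have independent, identically distributed Poisson lengths. Their mean, of order $\epsilon n^2p$, is chosen so that together they hit each pair in $W_0$ with probability $\epsilon p$.

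Take independent uniform quadruples $\mathbf q=(q_1,\dots,q_N)$ in $W_0^4$. Form $A$ by adding the pairs $jk,j'k'$ of each quadruple to $A^-$. This shifts a Poisson length by $2N$, and so changes the law inside $W_0$ by $O(N/\sqrt{\epsilon n^2p})=o(1)$ in total variation.

Let $\mathcal G$ record $\tilde A$ on all pairs not inside $W_1$, and let $P$ be the law of $X(A)$ given $\mathcal G$. By convexity of squared Hellinger distance, it suffices to prove $E\,\mathsf h(P,v)^2\to0$.

Call $q_a$ *free* if it is open in $A^-$ and shares no node with another quadruple. Let $\omega_a$ be independent fair bits. Exchange $k$ and $k'$ in every free $q_a$ with $\omega_a=1$, and call the resulting network $A'$. Exchanges do not affect freeness, so this is a measure-preserving involution. It preserves degrees, and $e(A')=e(A)+u+u'$, where
$$u=\sum_{a\text{ free}}\omega_a\Delta_{q_a}(\tilde A),\qquad u'=\sum_{a\text{ free}}\omega_a\big(\Delta_{q_a}(A^-)-\Delta_{q_a}(\tilde A)\big).$$
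Let $\mathcal I$ record $\mathbf q$, $\omega$ and the set of free quadruples. The records before and after the exchange determine each other.

**Step 2: the plot reveals little about $\mathcal I$.** All information quantities in this step are conditional on $\mathcal G$. Let $Z_s$ record which pairs within the quadruples are hit by $\Gamma_s$. Conditioning on further independent variables cannot decrease mutual information. The chain rule therefore gives
$$I(\mathcal I;X)\le I(\mathbf q;X)+I(Z_1;X\mid\mathbf q,\Gamma_2)+I(Z_2;X\mid\mathbf q,\Gamma_1).$$

Given its length, cut the concatenated list $(\mathbf q,\Gamma_1)$ into $B$ batches of $N$ quadruples and a remainder. W.o.p. $B\asymp\epsilon n^2p/N$. The batches are independent and enter $X$ symmetrically, and $X$ takes $e^{O(n\log n)}$ values. So the first term is $\tilde O(N/(\epsilon np))$.

For the third term, the events that $\Gamma_2$ hits different pairs are independent. W.o.p. each pair lies within at most $\log n$ quadruples of the concatenated list. Symmetry among the batches and (F3) give the same bound. The second term is symmetric to the third.

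Hence $I(\mathcal I;X)\to0$. Squared Hellinger distance is at most relative entropy, so the law of $X(A)$ given $(\mathcal G,\mathcal I)$ is at mean Hellinger distance $o(1)$ from $P$. By the involution, so is the law of $X(A')$.

**Step 3: removing $u'$.** Exchanging $k,k'$ in $q_a$ changes the sign of the $a$th summand of $u'$ and of no other. The summands are therefore orthogonal. For a fixed quadruple of distinct nodes, $\Delta_q(A^-)-\Delta_q(\tilde A)$ is a sum over $l\in W_0$ of independent, bounded, centered vectors. Each is nonzero with probability $O(\epsilon p^2)$. Thus
$$E|u'|_*^2=O(\epsilon Nnp^2)=o(T).$$

The vector $u'$ vanishes on $W_1$, has sum divisible by 3, and is independent of all edges touching $W_1$. Condition on everything except the pairs inside $W_1$, and apply $\mathsf S(T)$. By convexity, adding $u'$ changes the law of $X(A)$ given $(\mathcal G,\mathcal I)$ by $o(1)$ on average. Since $u$ is determined by $(\mathcal G,\mathcal I)$, Step 2 now gives
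$$E\,\mathsf h(P,u)^2\to0.\tag{6}$$

**Step 4: from $u$ to $v$.** By Parseval's identity for $\sqrt P$, there is a $\mathcal G$-measurable probability measure $\mu$ on $[0,1]^n$ such that
$$\mathsf h(P,w)^2=2\int(1-\cos2\pi\theta\cdot w)\,d\mu(\theta)\quad\text{for all }w\in\mathbb Z^n.$$

Fix $\theta$ and condition on $\mathcal G$. Let $g(q)$ be the function averaged in $\psi=\psi(\theta)$, and let $Y=\sum_{a\text{ free}}g(q_a)$. Averaging over exchanges and bits gives
$$E\cos2\pi\theta\cdot u=E\prod_{a\text{ free}}(1-g(q_a))\le Ee^{-Y}.$$
A quadruple that is open in $\tilde A$ is free with probability $1-O(p+N/n)$. Hence $EY\ge N\psi/2$, while $EY^2\le N\psi+(N\psi)^2$. By Cauchy–Schwarz,
$$E(1-e^{-Y})\ge E\frac Y{1+Y}\ge\frac{(EY)^2}{EY+EY^2}\ge\frac1{12}\min\{1,N\psi\}.$$
Combining this with (6), Lemma 3.2 and $N\ge n^c$, we obtain
$$E\int\min\{1,n^{-c}Np^2Q(\theta)\}\,d\mu\to0.\tag{7}$$

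By symmetry, $E\,\mathsf h(P,v)^2$ is unchanged if we permute the coordinates of $v$ in $W^c$ uniformly at random. Call the result $v^\circ$. Since $3\mid\mathbf 1\cdot v$, we may represent $\theta$ by a vector with $\|\theta\|^2=Q(\theta)$. Then $E(\theta\cdot v^\circ)^2\lesssim Q(\theta)|v|_*^2/n$, and so
$$E\,\mathsf h(P,v)^2\lesssim E\int\min\{1,Q(\theta)|v|_*^2/n\}\,d\mu .$$
Together with (7), this proves (5). □

### Proof of Lemma 3.4

Use the same random edges for both completions, and let $M=H_1-H_2$, so that $M\mathbf 1=0$. The degrees agree. The egonet degrees differ by $e(H_1)-e(H_2)+\sum_{w\notin U}v^w$, where the nonzero coordinates of $v^w$ are
$$v^w_j=A_{jw}\sum_kM_{jk}\bar A_{kw}\quad(j\in U),\qquad v^w_w=\sum_{j<k}M_{jk}\bar A_{jw}\bar A_{kw}.$$
These vectors are independent and centered. They satisfy $\mathbf 1\cdot v^w=3v_w^w$ and $E|v^w|_*^2=O(Np^2)$.

Split the difference into $v'=\sum_{w\in W'}v^w$ and the remainder $v''$. Both have sums divisible by 3. With probability tending to one, both satisfy $|\cdot|_*^2\le n^{-c/2}\sigma^2$. Neither depends on pairs inside $W'$ or inside $W''$.

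The vector $v'$ vanishes on $W''$ and is independent of the edges touching $W''$. Lemma 3.3 with $W=W''$ removes it at a cost $o(1)$ in total variation. Lemma 3.3 with $W=W'$ then removes $v''$ in the same way. □

### Proof of Lemma 3.5

Split the nodes outside $R\cup V$ into three nearly equal sets $B,W',W''$, and let $U=R\cup V\cup B$. We couple the two laws on $U$ so that Lemma 3.4 applies. Put $N_0=m\sigma/\sqrt\kappa$ and $\mathcal E=\kappa N_0$. By (1), for some $c>0$,
$$m^2\le N_0\le m\sqrt{np}\le n^{-c}np,\qquad m^2np^2\le\mathcal E\le n^{-c}\sigma^2.\tag{8}$$

**Step 1: biased rows.** Order $V$. Let $Y$ be the restriction of $\bar A$ to $V$, and let $L$ be its strictly lower triangular part. Condition on $A_V$ in the w.o.p. event
$$\|L\|=O(\sqrt{np}),\qquad\|Y\mathbf 1\|_\infty=\tilde O(\sqrt{np}),\qquad|\mathbf 1^TY\mathbf 1|=\tilde O(n\sqrt p).$$
Outside this event set $\Lambda=1$. Let $q=p(1-p)$ and $\nu=q\|L\|_F^2\sim|V|^2p^2/2$, and put
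$$b=(1-p)^3\tbinom{m-1}2+p(1-p)^2(m-1)^2,\qquad b'=\frac{(1-p)^3\binom m3-mb}{|R|-m}.$$
Give each row $i\in R$ the parameters
$$(a,\lambda,s)=\begin{cases}\big((m-1)(1-p)/|V|,\ b/\nu,\ 1\big),&i\in\mathcal C,\\ \big(0,\ b'/\nu,\ m/n\big),&i\notin\mathcal C.\end{cases}$$
Then $\sum_is_i=O(m)$, $\lambda=\tilde O(sp/\sigma)$ and $\|\lambda L\|=\tilde O(s/\sqrt n)$.

Independently for each row, use uniform variables $\omega_j$ to generate, in order,
$$x_j=1\{\omega_j\le p\}-p,\qquad x^*_j=1\{\omega_j\le p+\pi_j\}-p\qquad(j\in V).$$
Here $\xi=Lx^*$ and $\pi_j=a+\lambda\xi_j$, with the following stopping rule. Starting at the first $j$ for which $|\xi_j|>\sqrt\kappa\log^2n$ or $\sum_{l\le j}\xi_l^2>2\nu$, set $\pi_j=0$. Deterministically,
$$\|\pi\|_\infty=\tilde O(sp\sqrt\kappa/\sigma)=o(p),\qquad\|\pi\|^2=\tilde O(s^2p).\tag{9}$$

The density of the law of $x^*$ with respect to that of $x$ is $\prod_j(1+\pi_jx_j/q)$, with $\pi$ evaluated along $x$. For clique rows, call this density $\Lambda$. Under the null, the $t$th power of its $j$th factor has conditional mean
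$$\exp\big\{(t(t-1)+o(1))\,\pi_j^2/(2q)\big\}.\tag{10}$$
By (9), all fixed moments of the density are polynomially bounded. By Cauchy–Schwarz, every w.o.p. property of $x$ therefore holds w.o.p. for $x^*$. In particular, w.o.p.,
$$\begin{gathered}\|\xi\|_\infty,\ \|Yx^*\|_\infty\le\sqrt\kappa\log^2n,\qquad\|\xi\|^2=\nu\big(1+\tilde O((np)^{-1/2})\big),\\ \|\xi\|_1=\tilde O(n^2p^2/\sqrt\kappa),\qquad g\cdot\xi=\tilde O(\sqrt{np}\,\|g\|)\ \text{ for any fixed }g.\end{gathered}\tag{11}$$
For null rows, the first, second and fourth bounds follow from the inequalities of Bernstein, Talagrand and Hoeffding. The third follows from the first if $np^2\ge1$, and from $\|Lx\|_1=O(np)\|x\|_1$ otherwise. Thus w.o.p. there is no stopping, and $\|\pi\|_1=\tilde O(s\sigma/\sqrt\kappa)$.

For clique rows, w.o.p. $\|\pi\|^2/(2q)\sim b^2/(2q\nu)\sim r'\log n$. Dividing $\Lambda^t$ by the product of the means (10) gives a probability density with polynomially bounded second moment. The same estimate holds w.o.p. under that density, and part 1 follows.

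The biased rows in $R\setminus\mathcal C$ jointly have $\chi^2$-divergence $\tilde O(m^2/n)=o(1)$ from null rows, by (9). Their bias is therefore harmless in part 2.

**Step 2: the effect of one row.** Put
$$z=x^*-x,\qquad u_l=x_l^*(Yx^*)_l-x_l(Yx)_l,\qquad t=\tfrac12\mathbf 1\cdot u .$$
We claim the following.

* **(a)** $E\|z\|^2=\tilde O(s\sigma/\sqrt\kappa)$.
* **(b)** $E\|u\|^2=\tilde O(s\sigma\sqrt\kappa)$, $\|Eu\|=\tilde O(s\sigma/\sqrt n)$ and $\|Ex^*x^{*T}\|=O(p)$.
* **(c)** $t=\lambda\nu+t'+t''$, where $Et'=0$, $Et'^2=\tilde O(s\sigma\sqrt\kappa)$, and w.o.p. $t''=\tilde O(s\sqrt{np^2})$.
* **(d)** For a clique row and fixed $g$, $E(g\cdot z-a\,g\cdot\mathbf 1)^2=\tilde O(\|g\|_\infty^2\sigma/\sqrt\kappa)$.

The variables $z_j-\pi_j$ are martingale differences, and the conditional mean of $z_j^2$ is $|\pi_j|$. This gives (a). It also gives (d), because $\lambda g\cdot\xi=\tilde O(\|g\|_\infty)$ by (11).

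For (c), write $t=z\cdot\xi+x\cdot Lz$ and take $t'=(z-\pi)\cdot\xi+x\cdot Lz$. This is a sum of two martingales, with variances $\tilde O(\kappa E\|z\|^2)$ and $qE\|Lz\|^2=O(np^2E\|z\|^2)$. The remainder $t''=\pi\cdot\xi-\lambda\nu$ is bounded using (11).

For (b), write
$$u_l=z_l(Yx^*)_l+x_l(Y(z-\pi))_l+x_l(Y\pi)_l .$$
The first terms contribute $\tilde O(\kappa E\|z\|^2)$ to $E\|u\|^2$. The third terms contribute at most $\|Y\|^2E\|\pi\|^2=\tilde O(s^2np^2)$. In the middle term, split the sum into $j<l$ and $j>l$. Conditioning just before and just after step $l$, respectively, bounds its second moment by $O(p\cdot np\cdot\sup\|\pi\|_\infty)$. Summing over $l$ and using (9) gives the first bound in (b).

Without stopping, $x^*=\Phi(\varepsilon+a\mathbf 1)$, where $\Phi=(I-\lambda L)^{-1}$ and $\varepsilon=x^*-\pi$. The vector $\varepsilon$ is centered, with diagonal covariance $D$ of norm $O(p)$. Up to $n^{-\omega(1)}$,
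$$Ex^*x^{*T}=\Phi D\Phi^T+\bar x\bar x^T,\qquad\bar x=a\Phi\mathbf 1,\qquad\|\bar x\|^2=O(s^2m^2/n).$$
This gives the last bound in (b). Since $(YD)_{ll}=0$, we also have, up to the same error,
$$Eu_l=(Y(\Phi D\Phi^T-D))_{ll}+\bar x_l(Y\bar x)_l .$$
The first term is $\tilde O(\sqrt{np}\cdot ps/\sqrt n)=\tilde O(s\sigma/n)$. The second terms form a vector of norm at most $\|Y\|\|\bar x\|^2=\tilde O(s\sigma/\sqrt n)$. This completes (b).

**Step 3: matching the degrees.** Start from a null network $A$ on $U$ whose centered $R\times V$ rows are the $x_i$. Let $H_1$ be this network with $\mathcal C$ made into a clique. Let $H_2$ be the original network with each $x_i$ replaced by $x_i^*$.

By (a), the two networks differ in $\tilde O_P(N_0)$ pairs. By (9) and Chernoff's bound, w.o.p. each node outside $\mathcal C$ lies in $\tilde O(1)$ of them. Let $\delta=d(H_1)-d(H_2)$. For $i\in\mathcal C$,
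$$\delta_i=\sum_{i'\in\mathcal C\setminus i}(1-A_{ii'})-\mathbf 1\cdot z_i .$$
The choice of $a$ and (d) now give $\|\delta\|^2=\tilde O_P(N_0)$.

Give each node $j$ a total of $|\delta_j|$ tokens carrying the sign of $\delta_j$. The number of tokens is even, so we can pair them. Join each pair by a path of length 4 if the signs differ, and of length 5 otherwise. Choose all interior nodes uniformly from $B$ without replacement.

Overwrite the pairs along each path so that they belong alternately to $H_1$ only and to $H_2$ only. The pair at a positive token goes to $H_2$, and the pair at a negative token goes to $H_1$. The two degree vectors are now equal.

This operation changes each marginal law by $o(1)$. To see this, fix $\delta$ and one of the two networks. Then $1+\chi^2$ is at most the expectation of a product over the pairs shared by two independent path systems. The factor is $1/p$ for a present pair and $1/(1-p)$ for an absent pair.

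Fix one system and place the interior nodes of the other in order. Each placement completes at most two pairs, at most one of them present, so it contributes a factor of at most $2/p$. The number of choices causing an overlap is $O(1)$, or $O(|\delta_j|)$ next to an endpoint $j$. Hence
$$1+\chi^2\le\exp\{O(\|\delta\|^2/np)\}=1+o_P(1).$$

From now on, $H_1$ and $H_2$ include the paths. The matrix $M=H_1-H_2$ satisfies $M\mathbf 1=0$ and has $N=\tilde O_P(N_0)$ nonzero pairs. By (8) and Lemma 3.4, it remains to show that $v=e(H_1)-e(H_2)$ satisfies
$$|v|_*^2=\tilde O_P(\mathcal E).\tag{12}$$

**Step 4: averaging the unused pairs.** Call a pair *active* if it lies inside $V$, inside $\mathcal C$, in $R\times V$, or on a path. Given the construction, the other pairs are independent null edges shared by both networks. Let $\bar v$ be the average of $v$ over them.

Adding such an edge $jk$ changes $v_j$ and $v_k$ by $(H_1^2-H_2^2)_{jk}$, and changes $\mathbf 1\cdot v$ by three times this amount. It changes any other $v_l$ by $H_{1,jl}H_{1,kl}-H_{2,jl}H_{2,kl}$. With $J=\mathbf 1\mathbf 1^T$,
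$$H_1^2-H_2^2=(H_1-pJ)M+M(H_2-pJ).$$
When $N\le np$, w.o.p. both networks have degrees $O(np)$, and both satisfy $\|H-pJ\|=O(\sqrt{np})$ by (F1). The squared changes therefore sum to $O(Nnp)$. The Efron–Stein inequality gives $|v-\bar v|_*^2=\tilde O_P(N_0np^2)$, which is within (12).

For $k=1,2$, let $Y_k$ equal $H_k-p$ on active pairs and zero elsewhere. These matrices have the same row sums $\bar d$. They also have the same row sums of squares, because $w^2=(1-2p)w+q$ for $w\in\{-p,1-p\}$. Expanding $\sum_{j<l}(p+Y_{k,ij})(p+Y_{k,il})(p+Y_{k,jl})$ over pairs not containing $i$ gives
$$\bar v=\tfrac12\mathrm{diag}(Y_1^3-Y_2^3)+pM\bar d.\tag{13}$$

**Step 5: the triangles in (13).** No triangle of active pairs uses a path, and triangles inside $V$ cancel. Three types remain.

*One node in $R$ and two in $V$.* These contribute $-t_i$ at $i\in R$, $-\sum_iu_i$ on $V$, and $-3\sum_it_i$ to the coordinate sum. By independence of the rows, (b), (c) and (8),
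$$\Big\|\sum_iu_i\Big\|^2+\sum_i(t_i-\lambda_i\nu)^2+\Big(\sum_i(t_i-\lambda_i\nu)\Big)^2=\tilde O_P(\mathcal E).$$

*Two nodes in $\mathcal C$ and one in $V$.* In $Y_1$, the weights $(1-p)x_{il}x_{i'l}$ are centered and orthogonal. In $Y_2$, the contributions of different pairs $ii'$ are centered and orthogonal because of the independent factor $\bar A_{ii'}$. Moreover, (b) gives
$$E(x_i^*\cdot x_{i'}^*)^2=\|Ex^*x^{*T}\|_F^2=O(np^2).$$
Both contributions therefore have $E|\cdot|_*^2=O(m^2np^2)$.

*Three nodes in $\mathcal C$.* In $Y_1$, these contribute $(1-p)^3\binom{m-1}2$ at each clique node. In $Y_2$, their contribution has $E|\cdot|_*^2=O(m^3p^3)$.

**Step 6: the last term in (13).** Its coordinate sum is zero. Write $\bar d=g+g'$, where $g'$ is the contribution of the paths to the row sums of $Y_1$. Then
$$\|pMg'\|^2\le p^2\|M\|_F^2\|g'\|^2=\tilde O_P(p^2N_0^2)=\tilde O_P(\mathcal E).$$
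The vector $g$ vanishes on $B$, and w.o.p. $\|g\|_\infty=\tilde O(\sqrt{np})$. Outside $\mathcal C$, each row of $M$ has $\tilde O(1)$ nonzero entries. These coordinates of $pMg$ therefore have total square $\tilde O_P(np^3N_0)$.

For $i\in\mathcal C$,
$$(Mg)_i=\sum_{i'\in\mathcal C\setminus i}(1-A_{ii'})\big((m-1)(1-p)+\mathbf 1\cdot x_{i'}\big)-z_i\cdot x_i-z_i\cdot g^{(i)},$$
where $g^{(i)}=Y\mathbf 1+\sum_{i'\in R\setminus i}x_{i'}$ is independent of row $i$. The first sum has mean $(1-p)^2(m-1)^2$ and variance $O(mnp)$. Next, $\sum_i(z_i\cdot x_i)^2\le N^2$. Finally, $\mathbf 1\cdot g^{(i)}=\tilde O(n\sqrt p)$ w.o.p., so (d) gives $E(z_i\cdot g^{(i)})^2=\tilde O(np\sigma/\sqrt\kappa)$.

Consequently, $pM\bar d$ is within squared Euclidean distance $\tilde O_P(\mathcal E)$ of the vector that equals $p(1-p)^2(m-1)^2$ on $\mathcal C$ and zero elsewhere.

We now collect the main terms.

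* At clique nodes they cancel, by the definition of $b$.
* On $R\setminus\mathcal C$ they equal $-b'$, with total square $\tilde O(m^2\sigma^2/n)=\tilde O(\mathcal E)$.
* The main term of $\mathbf 1\cdot\bar v$ is $3\big[(1-p)^3\binom m3-mb-(|R|-m)b'\big]$, which is zero by the definition of $b'$.

This proves (12). □

### Proof of Theorem 3.1

*Proof of 1.* Choose $\eta$ so small that $r'<\rho^*$. Let $R$ consist of $m$ groups of size $k=\lfloor\eta n/m\rfloor$, and draw one clique node uniformly from each group. It suffices to treat this prior, since a random relabeling turns it into the uniform prior and preserves $P_0$.

By Lemma 3.5, we may replace the alternative by the law with density $\prod_{g=1}^m\bar\Lambda_g$, where $\bar\Lambda_g$ is the average of $\Lambda_i$ over group $g$. Given $A_V$, these factors are independent.

For $0<t\le1$ we have $(\sqrt x-1)^2\le|x-1|^{1+t}$. For independent centered $Z_i$, the inequality of von Bahr and Esseen (1965) gives $E|\sum Z_i|^{1+t}\le2\sum E|Z_i|^{1+t}$. On the event in Lemma 3.5, the squared Hellinger distance from the null is therefore at most
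$$2mk^{-t}E_0\big[|\Lambda_i-1|^{1+t}\mid A_V\big]\le n^{\zeta(1+t)-t+r't(1+t)+o(1)}.$$
Take $t=1$ if $\zeta\ge1/4$, and $t=\sqrt\zeta/(1-\sqrt\zeta)$ otherwise. In both cases the exponent is $t(1+t)(r'-\rho^*)+o(1)$, which is negative.

*Proof of 2.* By Lemma 3.1, $\max_{i\in\mathcal C}y_i/(\sigma\sqrt{2\log n})\to\sqrt r+\sqrt\zeta$ in probability. The claim follows from parts 1 and 2 of that lemma.

*Proof of 3.* Let $s=\sqrt{2u\log n}/\sigma$ and $w^i_{jk}=A_{ij}A_{ik}-p^2$. Then $\tilde y_i=\sum w^i_{jk}\bar A_{jk}$, summed over pairs not containing $i$. Conditioning on row $i$ shows that all fixed moments of $F_i$ are polynomially bounded, and that $E_0F_i^2\le n^{4u+o(1)}$.

For any vector $F$ and $j\ne k$,
$$\Sigma_{jk}:=\sum_{i\ne j,k}F_iw^i_{jk}=(\bar A\,\mathrm{diag}(F)\bar A)_{jk}+p(\bar AF)_j+p(\bar AF)_k-p\bar A_{jk}(F_j+F_k).$$
By (F1), w.o.p. and simultaneously for all $F$,
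$$\sum_{j<k}\Sigma_{jk}^2=O(n^2p^2\|F\|^2).\tag{14}$$

Consider adding an absent edge $jk$. For $i\ne j,k$, this multiplies $F_i$ by $e^{sw^i_{jk}}=1+s'w^i_{jk}+O(s^2p^2)$, where $s'\sim s$ is deterministic. This holds because $w^i_{jk}$ takes only two values. The edge changes $\tilde y_j$ by $\sum_{l\ne j,k}A_{jl}\bar A_{kl}$, which is $\tilde O(\sqrt{np^2})$ w.o.p., and likewise for $k$. So w.o.p. it changes $\sum_iF_i$ by
$$s'\Sigma_{jk}+O(s^2p^2\|F\|_1)+\tilde O\big((F_j+F_k)/\sqrt{np}\big).$$
The polynomial moment bounds make the exceptional events negligible. The Efron–Stein inequality and (14) give
$$\mathrm{Var}_0\sum_iF_i=\tilde O(E_0\|F\|^2)\le n^{1+4u+o(1)}.$$
Since $\beta>\frac12+2u$, the size tends to zero.

Now plant a uniformly random clique in the null network, keeping the notation $A,F$ for the null quantities. Since $e^x\ge1+x$, the total over $i\notin\mathcal C$ changes by at least
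$$s\sum_{\{j,k\}\subset\mathcal C}(1-A_{jk})\Big(\Sigma_{jk}-\sum_{i\in\mathcal C\setminus\{j,k\}}F_iw^i_{jk}\Big).$$
Average over $\mathcal C$, using (14) and $\mathrm{avg}_{jk}|w^i_{jk}|=O(p^2)$. The mean absolute value of this expression is $O(sm^2p\|F\|)=\tilde O(p\|F\|)$. The null terms indexed by $\mathcal C$ have mean total $m\|F\|_1/n\le\|F\|$. Both quantities are $o_P(n^\beta)$.

After planting, $\tilde y_i-y_i=\tilde O(p\sigma)$ w.o.p. By Lemma 3.1 and $u<r$, at least $n^{\zeta-u+o_P(1)}$ clique nodes each contribute at least $n^{4u}$. Since $\zeta+3u>\beta$, the power tends to one. □

### Proof of Theorem 3.2

By Lemma 3.1, $\min_{i\in\mathcal C}y_i/(\sigma\sqrt{2\log n})\to\sqrt r-\sqrt\zeta$ in probability. If this limit exceeds one, every clique node is flagged with probability tending to one. Part 2 of that lemma controls the other nodes.

For the converse, choose $\eta$ with $\sqrt{r'}<1+\sqrt\zeta$. By random relabeling, it suffices to take $\mathcal C$ uniform among the $m$-subsets of $R$. Apply Lemma 3.5, and then reveal the whole biased network to the estimator. The posterior probability of $\mathcal C$ is proportional to $\prod_{i\in\mathcal C}\Lambda_i$, so the best estimator selects the $m$ largest values of $\Lambda_i$.

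Given $A_V$ and $\mathcal C$, these values are independent. Their $t$th moments are $n^{r't(t-1)+o(1)}$ outside $\mathcal C$ and $n^{r't(t+1)+o(1)}$ inside it. By the Gärtner–Ellis theorem, $\log\Lambda_i/\log n$ satisfies a large deviation principle at speed $\log n$. The respective rate functions are $(x+r')^2/(4r')$ and $(x-r')^2/(4r')$. Therefore, in probability,
$$\max_{i\in R\setminus\mathcal C}\frac{\log\Lambda_i}{\log n}\to2\sqrt{r'}-r',\qquad\min_{i\in\mathcal C}\frac{\log\Lambda_i}{\log n}\to r'-2\sqrt{r'\zeta}.$$
The first limit exceeds the second, so the best estimator fails with probability tending to one. □
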